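# Traps and Valleys at Infinity in Shallow Polynomial Networks with Three Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the loss landscape of shallow networks with activation $t^d$ and three inputs, for $d\ge 17$. A *trap* is a non-optimal parameter from which no path of non-increasing loss reaches a lower loss. We show that traps occur exactly up to width $(d-1)(d-2)/2$, the genus of a smooth plane curve of degree $d$. We then show that spurious valleys outlive traps. For every nondegenerate data distribution, and for about $3d/2$ further widths, we construct an open set of realizable teachers whose squared loss has a spurious valley containing no critical point. Gradient flow started in such a valley diverges. These examples reach width $d^2/2-O(1)$, and we prove that no spurious valley exists beyond width $(d^2+d+2)/2$.

## 1 Introduction

A network can be wide enough to represent every target and still be too narrow for local descent to find it. The distance between these two widths can be studied precisely for *shallow polynomial networks*,
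$$
f_{\mathcal W}(X)=\sum_{i=1}^r\alpha_i\,(w_i\cdot X)^d,\qquad \mathcal W=(\alpha,w_1,\dots,w_r)\in\mathbb R^r\times(\mathbb R^n)^r,
$$
which parameterize the tensors of rank at most $r$ in $\mathrm{Sym}^d(\mathbb R^n)$.

Arjevani, Bruna, Kileel, Polak and Trager [1] distinguish two favorable properties of these models. One is the absence of spurious valleys. The other is that every non-optimal point is *escapable*. For $d=2$ they prove both from width $n$ on. For $n=2$ they prove escapability from width $\lceil (d+1)/2\rceil$ on, although valleys persist for all $r<d$. They ask for the gap between positive and negative results to be closed in other cases. They also ask for concrete losses, such as a squared loss, that have valleys although every non-optimal point is escapable [1, Remark 13].

We address both questions for $n=3$. Here valleys are known to exist whenever the function space is not dense [1, Proposition 10]. This is guaranteed below width about $d^2/6$, and it is impossible above about $d^2/3$. Venturi, Bandeira and Bruna [2] exclude valleys from width $(d+1)(d+2)/2$ on. We know of no published improvement of these bounds for $n=3$. Recent work treats related questions, such as critical points for cubic activations and affine targets [3] and the boundary of the function space [4].

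We regard the gradient of the loss in function space as the equation of a plane curve, whose singularities hold the neurons in place. Several ingredients have precedents:

- Waldspurger and Waters [5] construct bad critical points of matrix factorizations by prescribing this gradient.
- Nonnegative polynomials with many isolated zeros control the number of atoms in moment problems [6, 7]. Our polynomials change sign, which allows more such zeros.
- Rational curves with only solitary nodes are classical [8], and monomial images of a line are standard building blocks in tropical geometry [9].
- Colliding and diverging rank-one terms are familiar from [10]. Our clusters transplant the mechanism behind the large real ranks of binary forms [11] to the cusps of a curve.

**Summary of main results.** Let $n=3$ and $d\ge17$.

- **Exact threshold for escapability:** Some smooth convex loss has a trap if and only if $r\le (d-1)(d-2)/2$. In this range, traps occur for the squared loss in every inner product (Theorem 3).
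- **Valleys without traps:** At every larger width up to $(d^2-4)/2$ for even $d$, or $(d^2-7)/2$ for odd $d$, the squared loss has a spurious valley at infinity for an open set of teachers (Theorem 7).
- **Disappearance of valleys:** No smooth convex loss has a spurious valley when $r>(d^2+d+2)/2$ (Theorem 8).

For instance, let $d=20$. The general bounds in [1, 2] give valleys for $r\le76$ and none for $r\ge231$, and every teacher is representable with $154$ neurons. We find traps exactly for $r\le171$, valleys for all $r\le198$, and no valleys for $r\ge212$.

**Notation and preliminaries.** Throughout, $n=3$ and $d\ge17$ unless stated otherwise. We put
$$
N=\tbinom{d+2}{2},\qquad g=\tbinom{d-1}{2}=N-3d,\qquad \tau(\mathcal W)=\sum_i\alpha_iw_i^{\otimes d}.
$$
We call $\alpha_iw_i^{\otimes d}$ the *terms* of $\mathcal W$. Every tensor has real rank at most $2\lceil N/3\rceil$ (see [1, Theorem 1]), and this number is at most $g$. Thus $\tau$ is onto for $r\ge g$.

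Forms and tensors are identified by the Frobenius pairing, $\langle F,w^{\otimes d}\rangle=F(w)$. A loss is a function $L=\ell\circ\tau$ with $\ell$ smooth. Its *residual form* at $\mathcal W$ is $P_{\mathcal W}=\nabla\ell(\tau(\mathcal W))$, so that
$$
\partial_{\alpha_i}L=P_{\mathcal W}(w_i),\qquad \nabla_{w_i}L=\alpha_i\nabla P_{\mathcal W}(w_i).
$$
Following [1], a point is *escapable* if some path from it, along which $L$ never increases, ends at a lower loss. Non-critical points are escapable. A *trap* is a point that is neither escapable nor a global minimum. The loss has *no spurious valleys* if, for each $t$, all components of $\{L\le t\}$ have the same image under $L$.

The *squared loss* of a teacher $T$ is $\|\tau(\mathcal W)-T\|^2$, where the norm comes from an arbitrary inner product. This covers Gaussian data and any other distribution with finite moments that is not supported on the zero set of a nonzero form of degree $d$. Let $P^\sharp$ represent the functional $\langle P,\cdot\rangle$ in this inner product. If $\langle P,S_0\rangle=0$ and $T=S_0-\varepsilon P^\sharp$, then
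$$
\|S-T\|^2=\|S-S_0\|^2+2\varepsilon\langle P,S\rangle+\varepsilon^2\|P^\sharp\|^2. \tag{1}
$$

Curves and their components are taken over $\mathbb C$. A real node is *solitary* if the Hessian of the equation in an affine chart is definite, and *crossing* otherwise. We use two standard consequences of the genus formula. The $\delta$-invariants of an irreducible rational curve of degree $d$ sum to $g$. A reduced curve of degree $e\ge1$ with $c$ components has at most
$$
\tbinom{e-1}{2}+c-1\le\tbinom e2 \tag{2}
$$
singular points. We also use *Finsler's lemma*: if a quadratic form $A$ is positive semidefinite and $B$ is positive definite on $\ker A$, then $\lambda A+B$ is positive definite for large $\lambda$.

## 2 Two Rational Curves

**Section overview.** We describe the two curves whose equations will be our residual forms. The first has $g$ solitary nodes. The second trades some of them for three cusps of high order. We then show that these singularities impose independent conditions on forms of degree $d$.

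For $a\in\{1,2\}$, let $C_a\subset\mathbb P^2$ be the image of the line $u_1+u_2+u_3=0$ under
$$
\varphi_a(u)=\big(u_1^au_2^{d-a}:u_2^au_3^{d-a}:u_3^au_1^{d-a}\big).
$$
Set $k=0$ for $C_1$ and $k=\lfloor d/2\rfloor-1$ for $C_2$.

**Lemma 1.** *The curve $C_a$ is a real rational curve of degree $d$. Its singular points are $g-3k$ solitary nodes and, if $a=2$, three real cusps of type $A_{2k}$.*

*Proof.* On the torus $u_1u_2u_3\ne0$ of $\mathbb P^2$, the map $\varphi_a$ is a homomorphism with determinant $a^2-a(d-a)+(d-a)^2\neq0$. It is therefore a local isomorphism with finite kernel. Two points of the line in this torus with the same image have the same values of $|u_1/u_3|$ and $|u_2/u_3|$. Since $u_1/u_3+u_2/u_3=-1$, they are equal or complex conjugate. In particular, the parameterization is birational. It has no base points, so $C_a$ has degree $d$.

Each singular point in the torus is thus the common image of a pair $u\ne\bar u$. In logarithmic coordinates, the tangent to the line at $u$ is $\sum_j u_j\,d\log u_j=0$, and the differential of $\varphi_a$ is a constant invertible matrix. The two conjugate branches are therefore transverse, and the point is a solitary node.

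The three remaining points of the line map to the three coordinate vertices. By symmetry, consider $u=(t,-1-t,1)$ near $t=0$. For $a=1$ the branch is smooth. For $a=2$, put $s=t(1+t)^{(d-4)/2}$. The affine coordinates of the branch are
$$
\pm s^2\quad\text{and}\quad s^{d-2}(1+t)^{-b}=s^{d-2}(1-bs+\cdots),\qquad b=2+\tfrac12(d-2)(d-4)>0.
$$
The least odd exponent in the second series is $2k+1$. The point is therefore an $A_{2k}$ cusp, with $\delta=k$. The genus formula gives the number of nodes. $\square$

Let $P$ be a real equation of $C_a$. Fix an affine plane in $\mathbb R^3\setminus\{0\}$ containing a representative of every singular point, and regard forms as functions on this plane. The rescaling $(\alpha,w)\mapsto(\lambda^{-d}\alpha,\lambda w)$ gives each neuron near a singular point a *normalized* weight and a position in the plane.

At each node, let $\sigma=\pm1$ be the sign of the Hessian of $P$. At each cusp, choose real analytic coordinates $(x,y)$ and a sign $\sigma$ such that
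$$
P=\sigma\,(y^2+x^{2k+1}).
$$
We write $[x^j]$ for the coefficient of $x^j$ in a power series.

**Lemma 2.** *The following $g+6k$ functionals on forms $F$ of degree $d$ are linearly independent: the values of $F$ at the nodes and, at each cusp,*
$$
[x^j]\,F(x,0)\quad(0\le j<2k),\qquad [x^j]\,\partial_yF(x,0)\quad(0\le j<k).
$$

*Proof.* Suppose they all vanish on $F$. The binary form $F\circ\varphi_a$ has degree $d^2$ and vanishes at the $2(g-3k)$ preimages of the nodes. At a cusp, $F$ lies in the ideal $(x^{2k},x^ky,y^2)$. Since $x$ and $y$ have orders $2$ and $2k+1$ on the branch, $F\circ\varphi_a$ vanishes there to order at least $4k$.

Only multiples of $P$ pull back to zero. Hence the common kernel has dimension at most
$$
1+\big(d^2+1-2(g-3k)-12k\big)=N-(g+6k).\qquad\square
$$

## 3 Traps

**Section overview.** We determine the widths at which traps exist. The lower bound places neurons at the nodes of $C_1$. For the upper bound, the genus formula disposes of irreducible residual forms. Other curves can have more singular points, but we show that these cannot hold more neurons.

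**Theorem 3.**

1. *If $1\le r\le g$, then for every inner product there is a nonempty open set of teachers whose squared loss has a trap, lying in a spurious valley.*
2. *If $r>g$, then for every smooth $\ell$, every $\mathcal W$ with $P_{\mathcal W}\ne0$ is escapable. In particular, there are no traps when $\ell$ is convex.*

### 3.1 Neurons at solitary nodes

*Proof of Theorem 3(1).* Let $P$ define $C_1$, and choose $r$ of its nodes $z_i$, with signs $\sigma_i$. For $\beta>0$, let $\mathcal W$ have weights $\sigma_i\beta$ and positions $z_i$, and put $T=\tau(\mathcal W)-P^\sharp$. By (1), $\mathcal W$ is critical, and the quadratic part of $L$ in normalized coordinates is
$$
\|D\tau(\dot\alpha,\dot z)\|^2+\beta\sum_i\sigma_i\,\dot z_i^{\top}\nabla^2P(z_i)\,\dot z_i .
$$
This form is nonnegative. If it vanishes, then $\dot z=0$, and then $\dot\alpha=0$ by Lemma 2. So $\mathcal W$ is a nondegenerate local minimum in normalized coordinates.

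Its loss is $\|P^\sharp\|^2$ for every $\beta$. Rank-one tensors span the tensor space, so some single neuron has distance less than $\|P^\sharp\|$ from $-P^\sharp$. Since $T\to-P^\sharp$ as $\beta\to0$, the minimum is not global for small $\beta$. A nondegenerate, non-global minimum persists for nearby teachers.

The set of parameters with the same terms as such a minimum is closed. It is also open in the sublevel set at that loss. Hence the minimum is a trap, and its component of the sublevel set contains no global minimum. $\square$

### 3.2 Escaping above the genus

We first bound the number of neurons that can sit at saddles of the residual form.

**Lemma 4.** *Suppose the terms of $\mathcal W$ are linearly independent, and each $w_i$ is a critical point of $P_{\mathcal W}$ on the unit sphere $S^2$. If more than $N-r$ of them are nondegenerate saddles, then there is a smooth curve through $\mathcal W$, with $\alpha$ affine and $w_i\in S^2$, along which $L'(0)=0$ and $L''(0)<0$.*

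*Proof.* Let $H_i$ be the spherical Hessian of $P_{\mathcal W}$ at $w_i$. At each saddle, choose a tangent vector $v_i$ with $\alpha_iH_i(v_i,v_i)<0$. The span of the terms has codimension $N-r$. Modulo this span, the derivatives of $\tau$ in the directions $v_i$ satisfy a nontrivial linear relation, with coefficients $t_i$.

Move each saddle along a great circle with velocity $t_iv_i$, and move $\alpha$ linearly so that $\tau'(0)=0$. Then $L'(0)=0$ and
$$
L''(0)=\langle P_{\mathcal W},\tau''(0)\rangle=\sum_i t_i^2\alpha_iH_i(v_i,v_i)<0.\qquad\square
$$

A component of a curve is *simple* if it has multiplicity one in the equation. The first part of the next lemma uses the argument of [1, Lemma 14].

**Lemma 5.** *Suppose $\mathcal W$ is not escapable and $P=P_{\mathcal W}\ne0$. Let $C=\{P=0\}$.*

1. *The terms of $\mathcal W$ are linearly independent, and the $w_i$ are distinct real singular points of $C$.*
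2. *At most $N-r$ of them are crossing nodes.*
3. *A union of simple components of total degree $e\ge1$ contains at most $\frac12e(d+1)+\binom{e-1}2$ of them.*

*Proof.* Every point joined to $\mathcal W$ by a path in a fiber of $\tau$ must be critical. If the terms were dependent, we could change $\alpha$ within the fiber until some $\alpha_j=0$, and then move $w_j$ to a point where $P\ne0$. The result would not be critical. So the terms are independent, and $\alpha_i\nabla P(w_i)=0$ gives part 1. Part 2 follows from Lemma 4.

The bound in part 3 is superadditive in $e$, so it suffices to treat one simple component $D$. If $D$ is not real, its conjugate is another component. Then $D$ has at most $e^2\le ed/2$ real points.

Suppose $D$ is real. It has at most $\binom{e-1}2$ singular points. We show that the number $t$ of neurons at its smooth points satisfies $2t\le de+1$.

Assume otherwise, and let these $t$ neurons move along $D$ with variable weights. Their sum is a function of $2t$ real variables. It takes values in the annihilator $\Lambda$ of the forms vanishing on $D$, and
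$$
\dim\Lambda=N-\tbinom{d-e+2}{2}\le de+1.
$$
A form annihilating the image of its differential meets $D$ with total multiplicity at least $2t>de$. By Bézout's theorem, that form vanishes on $D$. The function is therefore a submersion to $\Lambda$, and its fiber is locally a manifold of positive dimension.

By part 1, some position moves along this fiber. Since $D$ is simple, it contains only finitely many singular points of $C$. The moving neuron thus reaches a point where $\nabla P\ne0$, with nonzero weight. This contradicts criticality. $\square$

*Proof of Theorem 3(2).* Take $\mathcal W$ and $C$ as in Lemma 5. We prove that $r\le g$.

**Case 1: $C$ has multiple components.** Let $j\ge1$ be the degree of their reduced union. By independence, at most $N-\binom{d-j+2}{2}$ neurons lie on this union. The others are singular points of the union $C'$ of the simple components, whose degree is at most $d-2j$. By (2),
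$$
N-r\ge\psi(j):=\tbinom{d-j+2}{2}-\tbinom{d-2j}{2}.
$$
The quadratic $\psi$ is concave. For $d\ge17$, both $\psi(2)=4d-10$ and $\psi(\lfloor d/2\rfloor)=\binom{\lceil d/2\rceil+2}{2}$ are at least $3d$. This settles $j\ge2$.

Let $j=1$. If $C'$ contains a line, apply Lemma 5(3) to that line and (2) to the rest of $C'$. Otherwise $C'$ has at most $(d-2)/2$ components, and we apply (2) directly. Either way, at most $\frac12(d+1)+\binom{d-3}{2}$ neurons are singular points of $C'$. Hence
$$
r\le\tfrac32(d+1)+\tbinom{d-3}{2}=g-\tfrac12(d-13).
$$

**Case 2: $C$ is reduced, and some union of components has degree $e\in\{3,4\}$.** Lemma 5(3) and (2) give
$$
r\le\tfrac12e(d+1)+\tbinom{e-1}2+\tbinom{d-e}{2}.
$$
The right side equals $g-\frac12(d-15)$ for $e=3$, and $g-(d-14)$ for $e=4$.

In the remaining cases, $C$ is reduced, its lines and conics have total degree $e_0\le2$, and its other components have degree at least $5$.

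**Case 3: exactly one component has degree at least $5$.** Then $r\le\frac12e_0(d+1)+\binom{d-e_0-1}{2}\le g$.

**Case 4: at least two components have degree at least $5$.** Choose one of them, $D$, of degree $e\le d/2$. Let $D'$ be the rest of $C$, and let $c\le2+d/5$ be the number of components of $C$. By (2), the number of singular points outside $D\cap D'$ is at most
$$
\tbinom{e-1}2+\tbinom{d-e-1}2+c-2=g-e(d-e)+c-1.
$$
Suppose $r>g$. Then the number $t$ of neurons in $D\cap D'$ satisfies $t\ge e(d-e)-(c-2)$.

If $D$ is not real, then $t\le e^2$, so $e(d-2e)\le c-2\le d-2e$. This forces $C=D\cup\bar D$, and hence $r\le d^2/4\le g$, a contradiction.

If $D$ is real, Bézout's theorem shows that at least $2t-e(d-e)$ of these neurons are transverse intersections of $D$ and $D'$. Such points are crossing nodes. But
$$
2t-e(d-e)\ge5(d-5)-\tfrac25d>3d-1\ge N-r,
$$
which contradicts Lemma 5(2). $\square$

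**Example 6.** Reducible curves also answer a question from [1, Section 2.1]: must every critical value of $\tau$ have rank below the generic rank? Take $d=4$, where the generic rank is $6$, and let $w_1,\dots,w_6$ be the intersection points of four general real lines. The product of the lines is singular at all six points, so $\sum_i w_i^{\otimes4}$ is a critical value. No conic passes through these points. The $6\times6$ flattening of this tensor is therefore nonsingular, and the tensor has rank $6$.

## 4 Valleys at Infinity

**Section overview.** An $A_{2k}$ cusp takes the place of $k$ nodes. We show that it can confine $2k$ neurons, provided they are allowed to collide while their weights diverge. The three cusps of $C_2$ then give valleys for $3k$ widths beyond the last trap. We finish with an upper bound that applies to all valleys.

### 4.1 Clusters at cusps

**Theorem 7.** *Let $k=\lfloor d/2\rfloor-1$ and $g<r\le g+3k$. For every inner product, there is a nonempty open set of teachers whose squared loss $L$ has the following properties.*

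1. *The minimum of $L$ is $0$, and every point with $L>0$ is escapable.*
2. *Some sublevel set has a component with nonempty interior on which $L$ is bounded away from $0$ and has no critical point.*

*Every gradient flow trajectory started in this component is unbounded.*

*Proof.* Part 1 follows from the surjectivity of $\tau$ and Theorem 3(2). For part 2, let $P$ define $C_2$. We assign $m=2k$ neurons to each cusp, and one neuron to each of $r-6k$ nodes. This is possible because $0\le r-6k\le g-3k$.

**Step 1: coordinates that extend across collisions.** We describe a cluster at a cusp by a triple $(\mathbf x,p,\mu)$. Here $\mathbf x\in\mathbb R^m$ and $p\in\mathbb R[x]_{<m}$ are small, and $\mu$ is a linear functional on $\mathbb R[x]_{<m}$. The tensor of the cluster is defined by its pairing with forms:
$$
F\longmapsto\mu\big(\operatorname{rem}_{\mathbf x}F(x,p(x))\big),
$$
where $\operatorname{rem}_{\mathbf x}$ is the remainder on division by $\prod_i(x-x_i)$. By Cauchy's formula for the remainder, this tensor is analytic in $(\mathbf x,p,\mu)$, including where the $x_i$ coincide.

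If the $x_i$ are distinct, there are unique $\alpha_i$ with $\mu(q)=\sum_i\alpha_iq(x_i)$. The tensor is then the sum of $m$ neurons with normalized weights $\alpha_i$ and positions $(x_i,p(x_i))$. On this set, passing between the two descriptions is a diffeomorphism.

At a node we use the normalized weight and the displacement $z$. We call the node weights and the functionals $\mu$ the *weight coordinates*. The vector $v$ of all $\mathbf x$, $p$ and $z$ contains the *position coordinates*. We continue to write $\tau$ for the total tensor.

**Step 2: expansion at a base point.** For positive numbers $\gamma_0,\dots,\gamma_{k-1},\beta$ to be chosen, define a functional on power series by
$$
\nu(q)=\beta\,[x^{m-1}]q-\sum_{j<k}\gamma_j\,[x^{2j}]q .
$$
The base point has $v=0$, functional $\mu=\sigma\nu$ at each cusp, and weight $\sigma\beta$ at each occupied node. Let $S_0$ be its tensor. We have
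$$
\operatorname{rem}_{\mathbf x}x^{m}=\Big(\sum_i x_i\Big)x^{m-1}+O(|\mathbf x|^2),\qquad
\operatorname{rem}_{\mathbf x}x^{m+1}=h(\mathbf x)\,x^{m-1}+O(|\mathbf x|^3),
$$
where $h(\mathbf x)=\frac12\sum_i x_i^2+\frac12(\sum_i x_i)^2$. The form $h$ is positive definite because the $x_i$ are real.

It follows that $\langle P,S_0\rangle=0$. Up to terms of order three in the displacement from the base point, $\langle P,\tau\rangle$ equals
$$
Q(v)=\sum_{\text{cusps}}\big(\nu(p^2)+\beta h(\mathbf x)\big)+\frac\beta2\sum_{\text{occupied nodes}}\sigma\,z^{\top}\nabla^2P\,z .
$$
The matrix of $p\mapsto\nu(p^2)$ is anti-triangular, with $\beta$ on the antidiagonal. This form is thus nondegenerate. It vanishes on the $k$-dimensional space of multiples of $x^k$, so its signature is $(k,k)$. Hence $Q$ is nondegenerate, with exactly $3k$ negative eigenvalues.

**Step 3: $Q$ can be made positive on the kernel of $D\tau$.** For a form $F$, write $f=\partial_yF(x,0)$ at each cusp. By Lemma 2 there is a $3k$-dimensional space $V$ of forms such that:

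- each $F\in V$ vanishes at the nodes and satisfies $F(x,0)=O(x^m)$ at the cusps;
- an element of $V$ is determined by the three truncations $f\bmod x^k$.

Define
$$
Q_j(F)=\sum_{\text{cusps}}[x^{2j}]f^2,\qquad V_j=\{F\in V: f=O(x^j)\text{ at every cusp}\}.
$$
Then $V_0=V$ and $V_k=0$. On $V_j$, we have $Q_j(F)=\sum_{\text{cusps}}([x^j]f)^2$, which is positive semidefinite with kernel $V_{j+1}$. Applying Finsler's lemma for $j=k-1,\dots,0$ in turn, we choose the $\gamma_j$ so that $\sum_j\gamma_jQ_j$ is positive definite on $V$.

For $F\in V$, the derivative of $\langle F,\tau\rangle$ at the base point does not involve the weight coordinates. It equals
$$
\sum_{\text{cusps}}\sigma\Big(\nu(pf)+\beta\,[x^m]F(x,0)\sum_ix_i\Big)+\beta\sum_{\text{occupied nodes}}\sigma\,\nabla F\cdot z .
$$
Write this as $Q(v_F,v)$, using the bilinear form of $Q$. The $p$-components of $v_F$ are $\sigma f\bmod x^m$. Its other components are linear in $F$ and independent of $\beta$. Therefore
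$$
Q(v_F)=-\sum_{j<k}\gamma_jQ_j(F)+O(\beta)\,|F|^2 .
$$
Fix $\beta$ so small that this is negative definite on $V$. The vectors $v_F$ then form a negative definite subspace of the maximal dimension $3k$. Consequently, $Q$ is positive definite on their $Q$-orthogonal complement.

The position part $v$ of any vector in $\ker D\tau$ lies in that complement. If $v=0$, then the weight part also vanishes, by Lemma 2. Hence $Q$ is positive definite on $\ker D\tau$.

By Finsler's lemma, $\|D\tau\|^2+2\varepsilon Q$ is positive definite for small $\varepsilon>0$. Put $T=S_0-\varepsilon P^\sharp$. By (1), the base point is a nondegenerate local minimum of $\widetilde L=\|\tau-T\|^2$ in the extended coordinates, with positive value.

**Step 4: back to parameter space.** Choose a small closed ball $B$ around the base point and a number $t$ such that:

- on $B$, the function $\widetilde L$ is positive and has positive definite Hessian;
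- $\widetilde L<t$ at the center and $\widetilde L>t$ on $\partial B$;
- on $B$, the node weights are nonzero and each form $q\mapsto\mu(\operatorname{rem}_{\mathbf x}q^2)$ on $\mathbb R[x]_{<m}$ is nondegenerate.

These properties persist for all teachers near $T$. Let $\mathcal U$ be the set of network parameters whose normalized neurons have distinct $x_i$ within each cluster and have coordinates in $B$.

We claim that $\mathcal U$ is closed. Along a sequence in $\mathcal U$ that converges in parameter space, the terms converge. After passing to a subsequence, so do the normalized weights, the positions and the coordinates in $B$. In each cluster, the limiting quadratic form is $q\mapsto\sum_{i=1}^m\alpha_iq(x_i)^2$. Its nondegeneracy forces all $\alpha_i$ to be nonzero and all $x_i$ to be distinct. The node weights are nonzero too, so the limit lies in $\mathcal U$.

Since $\widetilde L>t$ on $\partial B$, the set $\mathcal U\cap\{L\le t\}$ is both open and closed in $\{L\le t\}$. It contains a point with $L<t$, because configurations with distinct $x_i$ are dense in $B$. The component of that point has nonempty interior, and $L\ge\min_B\widetilde L>0$ on it.

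The strictly convex function $\widetilde L$ has exactly one critical point in $B$. Both $\widetilde L$ and $B$ are invariant under permuting the $x_i$ within a cluster, so $x_1=\dots=x_m$ at this point. Thus $L$ has no critical point in $\mathcal U$.

Finally, gradient flow cannot leave a component of a sublevel set. A bounded trajectory would accumulate at a critical point in that component. $\square$

### 4.2 Widths without valleys

**Theorem 8.** *If $r>N-d=(d^2+d+2)/2$ and $\ell$ is smooth and convex, then $L=\ell\circ\tau$ has no spurious valleys.*

We penalize the weights and show that a minimizer of the penalized loss can be taken to have an idle neuron. That an idle neuron certifies optimality is a known principle [12]. To obtain one, we use the following count, proved in the appendix.

**Lemma 9.** *Let $R$ be a real ternary form of degree $d$. Consider a set of critical points of $R$ on $S^2$ at which $|R|$ takes pairwise distinct values. At most $(d^2-d+2)/2=N-2d$ of them fail to be nondegenerate saddles.*

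*Proof of Theorem 8.* Let $\Theta=\mathbb R^r\times(S^2)^r$. Every parameter can be joined to $\Theta$ within its fiber. We first prove that, for every tensor $S$, each component $\Omega$ of $\Theta\cap\{L<t\}$ contains a point with $L\le\ell(S)$.

Suppose instead that $L>\ell(S)$ on $\Omega$. Put $\Phi=\sum_i i\,|\alpha_i|$. The function $L+\varepsilon\Phi$ attains its minimum on $\overline\Omega$. For small $\varepsilon>0$, this minimum is less than $t$, so every minimizer $\mathcal W_\varepsilon$ lies in the open set $\Omega$. Let $P_\varepsilon$ be its residual form.

If the terms of $\mathcal W_\varepsilon$ were independent, each $w_i$ would be a critical point of $P_\varepsilon$ on $S^2$, with $|P_\varepsilon(w_i)|=\varepsilon i$. The penalty is locally affine along the curve of Lemma 4, so at most $N-r$ of the $w_i$ would be nondegenerate saddles. Lemma 9 would give $r\le(N-r)+(N-2d)$, contrary to $r>N-d$.

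So the terms are dependent. If no weight is zero, move $\alpha$ along a dependency until one first vanishes. During this motion $\tau$ is constant. The penalty is affine, and its slope is zero by minimality. We may therefore assume that $\alpha_j=0$ for some $j$.

Every position of $w_j$ now gives a minimizer. Varying $\alpha_j$ shows that $|P_\varepsilon|\le\varepsilon r$ on $S^2$, so $P_\varepsilon=O(\varepsilon)$. Scaling $\alpha$ gives $\langle P_\varepsilon,\tau(\mathcal W_\varepsilon)\rangle=-\varepsilon\Phi(\mathcal W_\varepsilon)$. By convexity,
$$
0>\ell(S)-L(\mathcal W_\varepsilon)\ge\langle P_\varepsilon,S\rangle+\varepsilon\Phi(\mathcal W_\varepsilon).
$$
Thus $\Phi(\mathcal W_\varepsilon)$ stays bounded as $\varepsilon\to0$. A limit point in $\overline\Omega$ has zero residual form, so its loss is at most $\ell(S)<t$. It therefore lies in $\Omega$, a contradiction.

Now let $K$ be a component of $\{L\le t\}$ in the full parameter space. If $t=\min\ell$, then $L(K)=\{t\}$. Otherwise, Theorem 3(2) shows that $K$ meets $\{L<t\}$. By the preceding argument, $K$ contains a point with $L\le\ell(S)$ for every $S$. Unless $K$ is the whole space, it also contains a boundary point, where $L=t$. Hence $L(K)$ is the set of all values of $\ell$ that are at most $t$, independently of $K$. $\square$

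## 5 Conclusions

With three inputs and $d\ge17$, escapability holds for every smooth convex loss exactly when the width exceeds the genus. Asymptotically, this is three times the width at which the function space becomes full-dimensional, whereas the two widths agree for $d=2$ and for $n=2$. The following $3\lfloor d/2\rfloor-3$ widths exhibit the landscape sought in [1, Remark 13], even for Gaussian data and realizable teachers.

Two questions remain. We have located the last width with a spurious valley only between $d^2/2-O(1)$ and $d^2/2+d/2+1$. We have also left open the exact escapability threshold for $d<17$, where our count no longer excludes residual forms with a large repeated factor.

## A Proof of Lemma 9

We combine the count of eigenvectors of a tensor (see [13]) with the Poincaré–Hopf theorem. We use the following result of [14]. If a real analytic planar vector field has a zero of finite multiplicity $\mu$ and index $\iota$, then $\iota\equiv\mu\pmod2$ and $|\iota|\le\sqrt\mu$. Thus $\mu+\iota\ge2$, except at a simple zero of index $-1$, where $\mu+\iota=0$.

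The critical points of $R$ on $S^2$ are the zeros of $w\times\nabla R(w)$, which is the spherical gradient rotated by a right angle. If this field vanishes identically, then $R$ is constant on $S^2$ and the claim is trivial. Otherwise write
$$
w\times\nabla R=G\,\omega,
$$
where $G$ is a real greatest common divisor of the three entries. Let $e$ be the degree of $\omega$. Since $w\cdot\omega=0$, we have $e\ge1$.

Away from the conic $w\cdot w=0$, the differential of $R^2/(w\cdot w)^d$ vanishes along $\{G=0\}$. This function is therefore constant on each component of $\{G=0\}$ that has a real point. So at most $d-e$ of the given points satisfy $G=0$.

The field $\omega$ defines a section of $\Omega^1_{\mathbb P^2}(e+1)$ with finitely many zeros. Their total multiplicity is the second Chern number, $e^2-e+1$. It also defines a tangent vector field on $S^2$, whose antipodal zeros have equal indices. By Poincaré–Hopf, the indices of its real projective zeros sum to $1$. Hence
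$$
\sum_{\text{real projective zeros}}(\mu+\iota)\le e^2-e+2 .
$$

Where $G\ne0$, a simple zero of index $-1$ is a nondegenerate saddle of $R$. The given points are projectively distinct, since their values of $|R|$ differ. The number of them that are not nondegenerate saddles is thus at most
$$
(d-e)+\tfrac12(e^2-e+2)\le\tfrac12(d^2-d+2).\qquad\square
$$
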